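# How Many Watermarks Can Be Nested?

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box watermark turns one sampling service into another, so a chain of resellers can each add a watermark with their own key. We ask how much signal the $t$-th user in such a chain receives. For the scheme of Bahri and Wieting with $m$ calls per user, we describe the signal at every depth by a single random walk, with total error bounded independently of the model. A generation step of entropy $H$ carries the equivalent of $H/(\log m-1+1/m)+O(1)$ full-strength watermarks, which is optimal to first order, and the signal runs out in a Gaussian cutoff. Beyond the cutoff, for $m=2$, the signal decays at the rate at which polar codes polarize the erasure channel, about $0.826$ per user, on *every* finite vocabulary. Each further user then needs about $1.47$ times as much text as the one before. Both results extend to SynthID-Text, whose decay rate we place between $0.9119$ and $0.9133$, improving on the contraction factor $0.933$.

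## 1 Introduction

Bahri and Wieting (2026) watermark a language model by sampling several candidates and letting a secret key choose among them. They point out that the construction can be nested: a customer of a watermarked service can watermark it again, and each party can run detection without knowing about the others. Because the scheme is distortion-free, later users do not harm earlier ones. Earlier users do harm later ones. Once their keys are fixed, the service they offer is more predictable than the model, and a user who receives identical candidates has nothing to choose between.

How long can the chain be, and what happens to a user who joins too late? We show that there are two regimes. In the first, each user consumes as much entropy as they gain in evidence, and users do not interfere until the entropy is spent. In the second, the remaining randomness almost always concerns just two tokens. Their probabilities follow the recursion that defines polar codes on the erasure channel, and the decay rate is inherited from coding theory.

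## 2 Related Work

The selection rule of Bahri and Wieting (2026) applies the rule of Aaronson (2023) to empirical counts. Giboulot and Furon (2024) analyze best-of-$m$ selection when the candidates' scores are independent, which is the case we call full strength. SynthID-Text (Dathathri et al., 2024) is a chain of two-candidate layers run by a single party.

It is known that layers weaken with depth. Dathathri et al. (2024) express a layer's mean score through the collision probability of its input and show that each layer raises this probability on average. Chen et al. (2026) use the same effect to argue for weaker layers, and Omidi et al. (2026) study how the mean score's power depends on depth. The closest quantitative result we know is that of Gao et al. (2026), who give a contraction factor of $(2+\sqrt3)/4\approx0.933$ per layer for the entropy that SynthID-Text leaves unused. We locate the depth at which decay begins and identify its eventual rate, with bounds on both sides.

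Polarization is due to Arıkan (2009). Its speed on the erasure channel was estimated by Korada et al. (2010) and bounded by Hassani et al. (2014) and Mondelli et al. (2016), whose test-function method we use. Our other borrowings are conditioning on a distinguished particle (Lyons et al., 1995), following the logarithm of a posterior as a random walk (Burnashev, 1976), and permuting the vocabulary at random to bound model-agnostic detectors (Lattimore, 2026). That contests among three types end faster than contests between two is familiar from genetic drift (Kimura, 1955), though the dynamics there are different.

## 3 Algorithm

**High-level sketch.** User 1 calls the model several times and returns the candidate that their key prefers. User 2 treats user 1 as the model, and so on. We number users outward from the model.

**Preliminaries.** Fix one generation step. The model's distribution is $p$, on a finite or countable set of tokens, and $H(p)$ is its entropy in nats. User $t$'s key gives each token $x$ a score $u_t(x)$. As usual, we idealize the pseudorandom function: scores are independent across tokens, users and steps. This is the scheme of Bahri and Wieting with sequence length $k=1$. It also covers longer candidates if each is hashed as a single unit, in which case "token" means "candidate".

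**Layers.** We consider two selection rules and write $\nu$ for the law of a score.

- The *uniform layer* has $\nu=U(0,1)$. It makes $m\ge2$ calls and returns the sampled token that maximizes $u(x)^{m/c_x}$, where $c_x$ is the number of times $x$ was drawn. This is Bahri and Wieting's rule. Their recursive experiments use $m=2$.
- The *coin layer* has $\nu=\mathrm{Bernoulli}(1/2)$. It makes $m=2$ calls and returns the token with the higher score, breaking ties fairly. This is the SynthID-Text layer.

Given the samples and the score $u$ of a token drawn $i$ times, that token wins with probability $\frac im f_i(u)$, where $f_i$ is a density with respect to $\nu$:
$$
f_i(u)=\tfrac mi\,u^{m/i-1}\quad\text{(uniform)},\qquad f_1(u)=\tfrac12+u,\quad f_2(u)=1\quad\text{(coin)}.
$$
When all candidates are distinct, the winner's score has density $f_1$. We call this a *full-strength* watermark. Let $\xi=\log f_1(U)$ with $U\sim f_1$. Its mean $\kappa$ is the Kullback–Leibler divergence of a full-strength score from $\nu$, that is, the expected evidence per step. With $\sigma^2=\operatorname{Var}\xi$,
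$$
\kappa=\log m-1+\tfrac1m,\quad \sigma=1-\tfrac1m\quad\text{(uniform)},\qquad
\kappa=\tfrac34\log3-\log2,\quad\sigma=\tfrac{\sqrt3}4\log3\quad\text{(coin)}.
$$

**Nesting.** Let $\mathcal F_t$ be generated by the scores of users $1,\dots,t$. Given $\mathcal F_t$, calls to user $t$ are i.i.d. from a distribution $p_t$, with $p_0=p$. Since each layer is distortion-free, $p_t(x)$ is a martingale. The final output $X$ therefore satisfies
$$
\mathbb P(X=x\mid\mathcal F_t)=p_t(x)\tag{1}
$$
however many users follow user $t$. These laws are consistent, so we may take the chain to be infinite. Writing $\|q\|^2=\sum_xq(x)^2$, we study
$$
h_t=1-\mathbb E\|p_t\|^2\qquad\text{and}\qquad H_t=\mathbb E\,H(p_t).
$$
Here $h_t$ is the probability that two calls to user $t$ disagree, and $H_t$ is the entropy left by the first $t$ keys. Both are nonincreasing, and $h_t\le H_t$.

**Relation to polar codes.** Take two tokens and the uniform layer with $m=2$. A token of probability $z$ moves to $2z-z^2$ if it has the higher score and to $z^2$ otherwise. This is Arıkan's recursion for erasure probabilities. Define
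$$
\mathcal P\psi(z)=\tfrac12\psi(z^2)+\tfrac12\psi(2z-z^2),\qquad b_0(z)=z(1-z),\qquad b_t=\mathcal P^tb_0,
$$
$$
\underline\lambda=\liminf_{t\to\infty}\Big(\min_{1/4\le z\le3/4}b_t(z)\Big)^{1/t},\qquad
\overline\lambda=\limsup_{t\to\infty}\Big(\max_{0\le z\le 1} b_t(z)\Big)^{1/t}.
$$
We use one result from coding theory:
$$
0.8239\le\underline\lambda\le\overline\lambda\le0.8266.\tag{2}
$$
The lower bound is due to Hassani et al. (2014) and the upper bound to Mondelli et al. (2016). They are usually quoted as the bounds $3.579$ and $3.639$ on the scaling exponent $-1/\log_2\lambda$. The numerical estimate of the exponent is $3.627$, which corresponds to $\lambda=0.8260$.

## 4 Theory

We first show that $h_{t-1}$ measures user $t$'s signal, and then we determine it. Proofs are given in the Appendix. The constant $C_m$ depends only on $m$.

**Theorem 4.1 (What a user sees).** *Suppose each user runs one of the layers above with at most $m$ calls.*

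*(a) The density of $u_t(X)$ is $h_{t-1}f_1+(1-h_{t-1})$ up to a total variation error $e_t$, where $f_1$ belongs to user $t$'s layer and $\sum_te_t\le C_m$. If user $t$ makes two calls, then $e_t=0$.*

*(b) Suppose user $t$ makes two calls, the vocabulary is finite, and the model's distribution at each of $T$ steps is an unknown permutation of a nondegenerate $p$. Consider detectors that know the text and user $t$'s key. Let $T^*$ be the least $T$ at which some detector has false positive rate at most $\alpha$ on every fixed text and false negative rate at most $\alpha$ for every choice of permutations. For $\alpha<1/4$,*
$$
\frac{\log(1/(4\alpha))}{h_{t-1}^2}\le T^*\le\left\lceil\frac{72\log(1/\alpha)}{h_{t-1}^2}\right\rceil .
$$

It is as if user $t$ had watermarked only a fraction $h_{t-1}$ of the steps. For two calls, part (a) is essentially the collision formula of Dathathri et al. (2024). The upper bound in (b) is attained by summing scores, as Bahri and Wieting do.

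**Theorem 4.2 (The signal at every depth).** *Suppose each user runs one of the layers above with at most $m$ calls. Let $S_t=\xi_1+\dots+\xi_t$, where $\xi_j$ is distributed as $\xi$ for user $j$'s layer, and $X\sim p,\xi_1,\xi_2,\dots$ are independent. Then for every $p$,*
$$
\sum_{t\ge0}\Big|\,h_t-\mathbb P\Big(S_t<\log\frac1{p(X)}\Big)\Big|\le C_m .
$$

The surprisal of the output acts as a budget. User $j$ spends $\xi_j$ of it, and users are served at full strength while some of it remains. The error is summed over all depths and depends on neither the vocabulary nor the entropy.

**Corollary 4.3 (Capacity and cutoff).** *Suppose all users run the same layer and $H(p)<\infty$. With $\Phi$ the standard normal CDF,*
$$
\Big|\sum_{t\ge0}h_t-\frac{H(p)}\kappa\Big|\le C_m,
\qquad
\Big|\,h_t-\mathbb E\,\Phi\Big(\frac{\log(1/p(X))-\kappa t}{\sigma\sqrt t}\Big)\Big|\le\frac{C_m}{t^{1/4}}\quad(t\ge1).
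$$

At high entropy, each nat thus supports about $5.18$ two-call uniform layers or $7.64$ coin layers. For an example of the cutoff, let each candidate be a block of $k$ i.i.d. symbols, hashed as a unit, and let one symbol's surprisal have mean $\eta>0$ and variance $v$. As $k\to\infty$,
$$
h_t\to\Phi\Big(\frac{-\kappa s}{\sqrt{v+\sigma^2\eta/\kappa}}\Big)\qquad\text{at depth } t=\big\lfloor k\eta/\kappa+s\sqrt k\big\rfloor .
$$
The first $(1-o(1))H(p)/\kappa$ users all receive asymptotically full strength. No distortion-free scheme with independent keys $K_t$ can serve more, even with white-box access. Indeed, user $t$'s evidence is at most $I(X;K_t)$, and independence gives $\sum_tI(X;K_t)\le H(p)$.

The additive error in Theorem 4.2 hides what happens far beyond the cutoff. The next theorem describes that regime.

**Theorem 4.4 (Polarization on every vocabulary).** *Suppose all users run the uniform layer with $m=2$. Let $p$ have support size $V$, where $2\le V<\infty$, and let $0<\lambda_-<\underline\lambda$ and $\lambda_+>\overline\lambda$. Then for all $t$,*
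$$
c\,\lambda_-^t\le h_t\le H_t\le C\,V^{R}\lambda_+^t ,
$$
*where $R$ is an absolute constant, $C$ depends only on $\lambda_+$, and $c>0$ depends only on $p$ and $\lambda_-$. For a chain of coin layers, the same holds with $(1+\lambda_\pm)/2$ in place of $\lambda_\pm$.*

Two-token distributions are included, so the worst-case rate $\limsup_t(\sup_ph_t)^{1/t}$ of the uniform chain is *exactly* $\overline\lambda$ for every vocabulary size. A larger vocabulary delays the upper bound by only $O(\log V)$ users. By Theorem 4.1 and (2), the text needed by user $t$ grows exponentially in $t$, with a base between $1.46$ and $1.48$. For SynthID-Text, the unused entropy decays at a rate between $0.9119$ and $0.9133$ for every nondegenerate distribution on a finite vocabulary.

The proof shows that contests among three or more tokens die out at rate at most $(5/9)^{1/3}<0.8221$, just below the two-token rate in (2). For two tokens and the coin layer, the same one-step estimate gives $(2+\sqrt3)/4$, the factor of Gao et al. (2026).

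**Remark.** Some restriction on the tail of $p$ is necessary. Since $p_t(x)\le2^tp(x)$, we have $h_t\ge\frac12\mathbb P(p(X)\le2^{-t-1})$. For an infinite Zipf law $p(i)\propto i^{-s}$, this is at least a constant times $2^{-t(1-1/s)}$, which decays more slowly than $\overline\lambda^{\,t}$ when $1<s\le1.37$.

## 5 Conclusion

A chain of watermarks divides the model's entropy among its users in order of arrival, with no first-order waste. Users who arrive after the entropy is spent receive a signal that decays at the polarization rate of the erasure channel.

Our results assume independent scores, so they do not cover long candidates scored through overlapping $n$-grams. Theorem 4.4 is proved only for two-call layers, and the small interval it leaves for the rate is the one left by (2) for two tokens. We have not optimized $C_m$ or $R$, and we report no experiments.

### Broader Impacts

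An upstream provider can make a customer's watermark nearly undetectable while remaining distortion-free, and may do so unintentionally. Customers can check for this without the provider's cooperation. By Theorem 4.1, it is enough to measure how often two calls to the service disagree.

## References

- S. Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.
- E. Arıkan. Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inf. Theory*, 55(7), 2009.
- D. Bahri and J. Wieting. A watermark for black-box language models. *TMLR*, 2026. arXiv:2410.02099.
- M. V. Burnashev. Data transmission over a discrete channel with feedback: Random transmission time. *Probl. Inf. Transm.*, 12(4), 1976.
- R. Chen, Y. Wu, X. Cui, J. Zhang, and H. Huang. More haste, less speed: Weaker single-layer watermark improves distortion-free watermark ensembles. arXiv:2602.11793, 2026.
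- S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature*, 634, 2024.
- Z. Gao et al. Watermarking post-trained language models on the entropy frontier. arXiv:2612.22262, 2026.
- E. Giboulot and T. Furon. WaterMax: Breaking the LLM watermark detectability-robustness-quality trade-off. arXiv:2403.04808, 2024.
- S. H. Hassani, K. Alishahi, and R. Urbanke. Finite-length scaling for polar codes. *IEEE Trans. Inf. Theory*, 60(10), 2014.
- M. Kimura. Random genetic drift in multi-allelic locus. *Evolution*, 9(4), 1955.
- S. B. Korada, A. Montanari, E. Telatar, and R. Urbanke. An empirical scaling law for polar codes. *ISIT*, 2010.
- T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.
- R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 23(3), 1995.
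- M. Mondelli, S. H. Hassani, and R. Urbanke. Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors. *IEEE Trans. Inf. Theory*, 62(12), 2016.
- R. Omidi, Y. Dong, and B. Wang. On Google's SynthID-Text LLM watermarking system: Theoretical analysis and empirical validation. Preprint, 2026.

## A Appendix

### A.1 Omitted Proofs: Capacity and Cutoff

In this subsection, $C$ denotes constants that depend only on $m$.

**Lemma A.1.** *Let a layer with $m$ calls turn a fixed distribution $q$ into $q'$. Fix $x$ with $w=q(x)>0$, let $u$ be its score, and put $M=q'(x)/w$ and $\bar M(u)=\mathbb E[M\mid u]$.*

*(a) $0\le M\le m$ and $\bar M(u)=\mathbb E_i f_i(u)$, where $i\sim1+\mathrm{Bin}(m-1,w)$. In particular, $\mathbb EM=1$.*

*(b) $\operatorname{Var}M\ge(1-w)^2/16$.*

*(c) If $w\le1/2$, then $\operatorname{Var}(M\mid u)\le2m^3\|q\|^2\bar M(u)$.*

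*Proof.* (a) Set the first sample to $x$ and draw the others from $q$. Let $i$ be the count of $x$ and $J=\mathbf 1[x\text{ wins}]/i$. By symmetry among the $m$ calls, $M=m\,\mathbb E[J\mid\text{scores}]$. Also $\mathbb E[J\mid\text{samples},u]=f_i(u)/m$. These two identities give (a).

(b) For the uniform layer, $f_i$ has mean $1/(1+i/m)$. Put $s=\mathbb E\,i/m$, so that $1-s\ge(1-w)/2$. By Jensen's inequality,
$$
\operatorname{Cov}(M,u)\ge\frac1{1+s}-\frac12\ge\frac{1-s}4\ge\frac{1-w}8 .
$$
For the coin layer the covariance is $(1-w)/4$. Now apply Cauchy–Schwarz with $\operatorname{Var}u\le1/4$.

(c) Let $J'$ be a copy of $J$ with fresh samples and tie-breaks but the same scores. Let $B$ be the event that the two sets of samples share a token other than $x$. Given $u$ and samples for which $B$ fails, $J$ and $J'$ are independent. Since $0\le J'\le1$,
$$
\operatorname{Var}(M\mid u)\le m^2\,\mathbb E[J\mathbf 1_B\mid u]=m\,\mathbb E_i\big[f_i(u)\,\mathbb P(B\mid i)\big].
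$$
A union bound gives $\mathbb P(B\mid i)\le(m-1)^2\sum_{y\ne x}q(y)^2/(1-w)\le2m^2\|q\|^2$. ∎

We now follow the token that is eventually output. Put $w_t=p_t(X)$ and $Y_t=-\log w_t$. By (1), $h_t=\mathbb E[1-w_t]$. Bayes' rule and (1) also give the following.

> $(\ast)$ Given $\mathcal F_{t-1}$ and $X=x$, the scores of user $t$ have density $M=p_t(x)/p_{t-1}(x)$ with respect to their original law.

Let $\mathcal G_t$ be generated by $X$, $\mathcal F_t$, and the first $t$ terms of an independent i.i.d. uniform sequence, which we will use for couplings.

**Lemma A.2.** *If every user makes at most $m$ calls, then*
$$
\sum_{t\ge0}\mathbb E[w_t(1-w_t)]\le32m,\qquad\sum_{t\ge0}\mathbb E\big[\|p_t\|^2(1-w_t)\big]\le64m.\tag{3}
$$
*Moreover, for every finite $(\mathcal G_t)$-stopping time $\rho$,*
$$
\mathbb E\Big[\sum_{t\ge\rho}(1-w_t)^2\,\Big|\,\mathcal G_\rho\Big]\le32m\,Y_\rho.\tag{4}
$$

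*Proof.* Let $\varphi(z)=z+(1-z)\log(1-z)$, so that $0\le\varphi(z)\le z$ and $\varphi''(z)=1/(1-z)$. Write $z=p_t(x)$ and $z'=p_{t+1}(x)$, and suppose $0<z<1$. The output is one of the samples, so $1-z'\le m(1-z)$. Taylor's theorem and Lemma A.1(b) give
$$
\mathbb E[\varphi(z')\mid\mathcal F_t]-\varphi(z)\ge\frac{\operatorname{Var}(z'\mid\mathcal F_t)}{2m(1-z)}\ge\frac{z^2(1-z)}{32m}.
$$
The outer inequality is trivial for $z\in\{0,1\}$. Sum it over $x$ and $t$. Since $0\le\sum_x\varphi(p_t(x))\le1$, and $\mathbb E\sum_xp_t(x)^2(1-p_t(x))=\mathbb E[w_t(1-w_t)]$ by (1), we obtain the first bound in (3).

The second follows from the first, because $\mathbb E[1-w_t\mid\mathcal F_t]=1-\|p_t\|^2$ and
$$
\|q\|^2(1-\|q\|^2)\le\sum_xq(x)^2(1-q(x)^2)\le2\sum_xq(x)^2(1-q(x)).
$$

For (4), use $r\log r-r+1\ge(r-1)^2/(2m)$ on $[0,m]$. By $(\ast)$, the conditional mean of $Y_t-Y_{t+1}$ given $\mathcal G_t$ equals $\mathbb E[M\log M]$ in the notation of Lemma A.1. It is therefore at least $(1-w_t)^2/(32m)$. Sum from $\rho$ onward and use $Y_t\ge0$. ∎

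*Proof of Theorem 4.1.* (a) Suppose user $t$ makes $n$ calls and write $w=w_{t-1}$. By $(\ast)$, given $\mathcal G_{t-1}$ the score $u_t(X)$ has density $\bar M$. This mixture puts weight $(1-w)^{n-1}\le1-w$ on $f_1$ and weight $w^{n-1}\le w$ on $f_n=1$. Its total variation distance from $(1-w)f_1+w$ is thus at most
$$
1-(1-w)^{n-1}-w^{n-1}\le2(n-2)\,w(1-w).
$$
The last step is a union bound over adjacent pairs among $n-1$ Bernoulli trials. Take expectations and apply (3).

(b) Write $h=h_{t-1}$. The scores at the $T$ steps are independent and lie in $[0,1]$. Their mean is $1/2$ under the null and, by (a), at least $1/2+h/6$ under the watermark. Threshold their average at $1/2+h/12$. Hoeffding's inequality bounds both errors by $e^{-Th^2/72}$.

For the lower bound, note that a two-call layer acts by
$$
q'(x)=q(x)M_x,\qquad M_x=1+\sum_yq(y)A_{xy},\qquad A_{xy}=\operatorname{sign}(u(x)-u(y)).\tag{5}
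$$
Choose the permutations of the $V$ tokens independently and uniformly. Then $\mathbb E[p_{t-1}(x)p_{t-1}(y)]=h/(V(V-1))$ for $x\ne y$, so
$$
\mathbb P(X=x\mid u_t)=\frac1V\Big(1+\frac h{V-1}\sum_{y\ne x}A_{xy}\Big).
$$
Compare this with uniformly random text independent of the key. The likelihood ratio at each step is within $h$ of 1, so the divergence over $T$ steps is at most $Th^2$. The Bretagnolle–Huber inequality gives $2\alpha\ge\frac12e^{-Th^2}$. ∎

**Lemma A.3.** *In the setting of Lemma A.1, let $w\le1/2$ and give the scores density $M$. Then $\log M$ can be coupled with a copy of $\xi$ so that $D=\log M-\xi$ satisfies*
$$
|\tilde{\mathbb E}D|+\tilde{\mathbb E}D^2\le C(\|q\|^2+w),
$$
*where $\tilde{\mathbb E}$ is expectation under the coupling.*

*Proof.* Write $D=\log r+D'$, where $r=M/\bar M(u)$ and $D'=\log\bar M(u)-\xi$. We have $r-1\le r\log r\le r(r-1)$ and $r\log^2r\le(r-1)^2$. Since $\mathbb E[r\mid u]=1$, both $\tilde{\mathbb E}\log r$ and $\tilde{\mathbb E}\log^2r$ lie between 0 and
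$$
\mathbb E[\bar M(r-1)^2]=\mathbb E\big[\operatorname{Var}(M\mid u)/\bar M\big]\le2m^3\|q\|^2 .
$$

Under $\tilde{\mathbb E}$, the score $u$ has density $\bar M=(1-\delta)f_1+\delta f^*$. Here $f^*\le m$ is a density, $1-\delta=(1-w)^{m-1}\ge2^{-m}$, and $\delta\le mw$. Draw $U\sim f_1$ and set $\xi=\log f_1(U)$. Using an independent coin, set $u=U$ with probability $1-\delta$, and otherwise draw $u\sim f^*$. Draw the other scores from their conditional law given $u$.

In the first case, $D'=\log a$ with $a=\bar M(U)/f_1(U)\ge2^{-m}$. Hence $|D'|+D'^2\le C|a-1|$, and the mean of $|a-1|$ is $\int|\bar M-f_1|\,d\nu\le2\delta$. In the second case, $D'$ has second moment at most $C$, because $2^{-m}f_1\le\bar M\le m$, $f^*\le m$ and $\log f_1\in L^2(\nu)$. Together these give $\tilde{\mathbb E}[|D'|+D'^2]\le Cw$. ∎

*Proof of Theorem 4.2.* Let $\tau=\min\{t:w_t>1/2\}$. It is almost surely finite by (4), and $Y_\tau\le\log2$. We compare both terms of the theorem with $\mathbb P(t<\tau)$.

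For $t<\tau$ we have $w_t\le2w_t(1-w_t)$. For $t\ge\tau$ we use $1-w_t=w_t(1-w_t)+(1-w_t)^2$. By (3), and by (4) with $\rho=\tau$,
$$
\sum_t|h_t-\mathbb P(t<\tau)|\le\mathbb E\sum_{t<\tau}w_t+\mathbb E\sum_{t\ge\tau}(1-w_t)\le C.\tag{6}
$$

Next we construct the walk. For $j\le\tau$, draw $\xi_j$ from its conditional law given user $j$'s scores under the coupling of Lemma A.3, applied with $q=p_{j-1}$ and $x=X$. Let $D_j$ be the corresponding difference. For $j>\tau$, draw $\xi_j$ afresh. In both cases $\xi_j$ has its prescribed law given $\mathcal G_{j-1}$, so $X,\xi_1,\xi_2,\dots$ are independent. For $t\le\tau$,
$$
Y_t=Y_0-S_t-\sum_{j\le t}D_j .\tag{7}
$$
Since $1-w_t\ge1/2$ before $\tau$, (3) gives $\mathbb E\sum_{t<\tau}(\|p_t\|^2+w_t)\le C$. Split the stopped sum of the $D_j$ into its predictable and martingale parts. Lemma A.3 and Doob's $L^2$ inequality then show that
$$
\Delta=\max_{t\le\tau}\Big|\sum_{j\le t}D_j\Big|\qquad\text{satisfies}\qquad\mathbb E\Delta\le C .
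$$

Each layer has $\mathbb Ee^{-\xi/2}=\int\sqrt{f_1}\,d\nu\le\theta$ for some $\theta<1$ depending only on $m$. Hence, for every $t$ and $y\ge0$,
$$
\sum_{s\ge0}\mathbb P(S_{t+s}-S_t<y)\le\sum_{s\ge0}\min(1,e^{y/2}\theta^s)\le C(1+y).\tag{8}
$$

The indicators of $\{t<\tau\}$ and $\{S_t<Y_0\}$ can differ in two ways.

- *Times $t\ge\tau$ with $S_t<Y_0$.* By (7), $Y_0-S_\tau\le\log2+\Delta$. Applying (8) conditionally on $\mathcal G_\tau$, the expected number of such times is at most $C(1+\mathbb E\Delta)$.
- *Times $t<\tau$ with $S_t\ge Y_0$.* Let $\rho=\min\{t:S_t\ge Y_0\}$. There are at most $(\tau-\rho)^+$ such times. On $\{\rho<\tau\}$, (7) gives $Y_\rho\le\Delta$. Since $(1-w_t)^2\ge1/4$ before $\tau$, (4) gives $\mathbb E(\tau-\rho)^+\le128m\,\mathbb E\Delta$.

Thus $\sum_t|\mathbb P(t<\tau)-\mathbb P(S_t<Y_0)|\le C$. Combining this with (6) proves the theorem. ∎

*Proof of Corollary 4.3.* For $y\ge0$, let $\rho_y=\min\{t:S_t\ge y\}$. Since $\xi\le\log m$, Wald's identity gives $y\le\kappa\,\mathbb E\rho_y\le y+\log m$. By (8), the walk spends expected time at most $C$ below $y$ after $\rho_y$. So $\sum_t\mathbb P(S_t<y)$ is within $C$ of $y/\kappa$. Average over $y=Y_0$ and apply Theorem 4.2 to obtain the first claim.

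For the second, let $N_t=\mathbb E\,\Phi((Y_0-\kappa t)/(\sigma\sqrt t))$. The Berry–Esseen theorem gives $|\mathbb P(S_t<Y_0)-N_t|\le C/\sqrt t$, and differentiation gives $|dN_t/dt|\le C/\sqrt t$ for $t\ge1$. We may assume $t\ge16$. Put $L=\lceil t^{1/4}\rceil$. By monotonicity, $h_t$ lies between the averages of $h_s$ over the $L$ depths after $t$ and the $L$ depths before it. By Theorem 4.2, each average is within $C/L+CL/\sqrt t$ of $N_t$. ∎

### A.2 Omitted Proofs: Polarization

From now on all users run the same two-call layer, so (5) applies. For a finitely supported $q$, let
$$
G_r(q)=\sum_{|S|=r}\ \prod_{x\in S}q(x)^{1/r}.
$$
Set $\gamma=0.8221$ for the uniform layer and $\gamma=0.9043$ for the coin layer.

**Lemma A.4.** *There are absolute constants $R$ and $C$ such that, with $G=G_3+\dots+G_R$,*
$$
\mathbb E\,G_3(p_t)\le C\gamma^t\,G(p).
$$

*Proof.* Fix $q$ and a set $S$ of $r$ tokens, and let $\varepsilon=1-q(S)$. We first bound $\mathbb E\prod_{x\in S}M_x^{1/r}$. List $S$ in increasing order of score, breaking ties at random, and let $M_{(i)}$ be the multiplier of the $i$-th token. The order is uniform and independent of the sorted scores, so each place in the list holds expected mass $(1-\varepsilon)/r$.

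For the uniform layer, $M_x=q(x)+2\,q\{y:u(y)<u(x)\}$. Therefore
$$
\mathbb EM_{(i)}=(1-\varepsilon)\frac{2i-1}r+\varepsilon\frac{2i}{r+1}.
$$
For the coin layer, let $s$ be the fraction of $S$ with score 1 and put $\beta=(1-\varepsilon)s+\varepsilon/2$. Given $s$, the mean of $M_{(i)}$ is $2-\beta$ at places with score 1 and $1-\beta$ at the others.

The geometric mean is concave, so Jensen's inequality gives $\mathbb E\prod_{x\in S}M_x^{1/r}\le\Gamma_r(\varepsilon)$, where
$$
\Gamma_r(\varepsilon)=\prod_{i=1}^r\Big((1-\varepsilon)\frac{2i-1}r+\varepsilon\frac{2i}{r+1}\Big)^{1/r}
\qquad\text{or}\qquad
\Gamma_r(\varepsilon)=\mathbb E\big[(2-\beta)^s(1-\beta)^{1-s}\big]
$$
respectively. Here $rs\sim\mathrm{Bin}(r,1/2)$ and $0^0=1$. Put $\gamma_3=\Gamma_3(0)$. It equals $(5/9)^{1/3}$ for the uniform layer and $\frac14+\frac18(20^{1/3}+16^{1/3})$ for the coin layer. In both cases $\gamma_3<\gamma$. We need three facts.

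*(i) $\Gamma_r(0)\le\gamma_3$ for $r\ge3$.* For the uniform layer, Stirling's bounds give
$$
\Gamma_r(0)^r=\frac{(2r)!}{2^r\,r!\,r^r}\le\sqrt2\,(2/e)^r,
$$
so $\Gamma_r(0)\le2^{9/8}/e<0.803<\gamma_3$ for $r\ge4$. For the coin layer, the logarithm of $(2-s)^s(1-s)^{1-s}$ has second derivative $s/((2-s)^2(1-s))\ge0$, so this function is convex. The expectation of a convex function of an average of $r$ i.i.d. variables is nonincreasing in $r$.

*(ii) $\Gamma_r(\varepsilon)\le\Gamma_r(0)+C_r\varepsilon^{1/r}$.* This holds because $\Gamma_r$ is a finite average of $r$-th roots of polynomials that are nonnegative on $[0,1]$.

*(iii) For some $R>3$, $\Gamma_R(\varepsilon)\le\gamma_3$ for all $\varepsilon$.* For the uniform layer, $\Gamma_r(\varepsilon)\le2(r!)^{1/r}/r$, which is below $0.815$ at $r=25$. For the coin layer, replace $\beta$ by its lower bound $\min(s,1/2)$. The resulting upper bound does not involve $\varepsilon$, and it tends to $\sqrt3/2<\gamma_3$ by the law of large numbers.

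By subadditivity of the $r$-th root, and because probabilities are at most 1,
$$
\varepsilon^{1/r}\prod_{x\in S}q(x)^{1/r}\le\sum_{y\notin S}\ \prod_{x\in S\cup\{y\}}q(x)^{1/(r+1)} .
$$
Summing over $S$ and using (i)–(iii), we obtain
$$
\mathbb EG_r(q')\le\gamma_3G_r(q)+(r+1)C_r\,G_{r+1}(q)\quad(3\le r<R),\qquad\mathbb EG_R(q')\le\gamma_3G_R(q).
$$
Set $K_3=1$ and $K_{r+1}=(r+1)C_rK_r/(\gamma-\gamma_3)$. Then each layer multiplies the expectation of $\sum_{r=3}^RK_rG_r$ by at most $\gamma$, which proves the lemma. ∎

Let $\mathcal Q$ be the two-token transition operator. It is $\mathcal P$ for the uniform layer and $(I+\mathcal P)/2$ for the coin layer.

**Lemma A.5.** *If $\psi$ is Hölder continuous of order $2/3$ on $[0,1]$ and $\psi(0)=0$, then*
$$
\Big|\,\mathbb E\sum_x\psi(q'(x))-\sum_x\mathcal Q\psi(q(x))\Big|\le C_\psi\,G_3(q).
$$

*Proof.* Let $x$ and $y$ be the most and second most probable tokens, and let $\varepsilon$ be the remaining mass. By (5), $q'(x)$ is within $2\varepsilon$ of $q(x)(1+(1-q(x))A_{xy})$, which is one step of the two-token chain. The same holds with $x$ and $y$ exchanged. Every other token $z$ moves to at most $2q(z)$ under either dynamics. Since $\varepsilon^{2/3}\le\sum_{z\ne x,y}q(z)^{2/3}$, the left side is at most a constant times $\sum_{z\ne x,y}q(z)^{2/3}$.

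For each such $z$ we have $1-q(y)-q(z)\ge1/3$. Therefore
$$
q(z)^{2/3}\le(q(y)q(z))^{1/3}\le3^{1/3}\sum_{v\ne y,z}(q(v)q(y)q(z))^{1/3}.
$$
Summing over $z$ counts each triple at most twice. ∎

**Lemma A.6.** *Let $0<\lambda_-<\underline\lambda$ and $\lambda_+>\overline\lambda$. There are functions $\psi_\pm$ satisfying the hypotheses of Lemma A.5, and a constant $C$, such that*
$$
\mathcal P\psi_-\ge\lambda_-\psi_-,\quad b_0\le\psi_-\le Cb_0,\qquad\quad
\mathcal P\psi_+\le\lambda_+\psi_+,\quad\psi_+\ge b_0^{2/3}.
$$

*Proof.* Let $I=[1/4,3/4]$. Since $b_0$ is concave and the two-token chain $Z_n$ is a martingale, $b_n$ is nonincreasing in $n$. Starting from $0<z<1/4$, repeated application of $z\mapsto2z-z^2$ first enters $I$ after some number $j$ of steps. Then $(1-z)^{2^{j-1}}>3/4$, which implies $2^{-j}\ge z$. Hence
$$
b_n(z)\ge b_{n+j}(z)\ge z\min_Ib_n .
$$
By symmetry, $b_n\ge b_0\min_Ib_n$ on all of $[0,1]$. Choose $n\ge1$ with $\min_Ib_n\ge\lambda_-^n$ and set $\psi_-=\sum_{j<n}\lambda_-^{-j}b_j$. This polynomial lies between $b_0$ and $Cb_0$, and
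$$
\mathcal P\psi_-=\lambda_-\big(\psi_--b_0+\lambda_-^{-n}b_n\big)\ge\lambda_-\psi_- .
$$

Now let $a=b_0^{2/3}$ and fix $\lambda\in(\overline\lambda,\lambda_+)$. By (2), $\lambda>0.8$. The ratio
$$
\mathcal Pa(z)/a(z)=\tfrac12\big[(z(1+z))^{2/3}+((1-z)(2-z))^{2/3}\big]
$$
tends to $2^{-1/3}<0.8$ at both endpoints. So $\mathcal Pa\le0.8a$ outside a compact set $K\subset(0,1)$, and $\mathcal Pa\le0.8a+Cb_0$ everywhere. Iterating the latter bound gives $\max_z\mathcal P^na(z)\le C\lambda^n$.

Let $\rho$ be the hitting time of $K$. Then $\mathbb E_z[a(Z_j);\rho\ge j]\le0.8^ja(z)$, and so $\mathbb P_z(\rho=j)\le C\,0.8^ja(z)$. Splitting according to $\rho$,
$$
\mathcal P^na(z)\le0.8^na(z)+C\sum_{j\le n}0.8^j\lambda^{n-j}a(z)\le C\lambda^na(z).
$$
Choose $n\ge1$ with $\mathcal P^na\le\lambda_+^na$ and set $\psi_+=\sum_{j<n}\lambda_+^{-j}\mathcal P^ja$. The same telescoping gives $\mathcal P\psi_+\le\lambda_+\psi_+$. Finally, $\psi_+$ is Hölder of order $2/3$ because it is a finite combination of compositions of $a$ with polynomials. ∎

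*Proof of Theorem 4.4.* Let $\ell_\pm=\lambda_\pm$ for the uniform layer and $\ell_\pm=(1+\lambda_\pm)/2$ for the coin layer. By (2), we may increase $\lambda_-$ so that $\lambda_-\ge0.823$. Then $\gamma<\ell_-<\ell_+$ for both layers. Put $\Psi_\pm(q)=\sum_x\psi_\pm(q(x))$. Lemmas A.4–A.6 give
$$
\mathbb E\Psi_+(p_{t+1})\le\ell_+\mathbb E\Psi_+(p_t)+C\gamma^tG(p),\qquad
\mathbb E\Psi_-(p_{t+1})\ge\ell_-\mathbb E\Psi_-(p_t)-C\gamma^tG(p).
$$
Summing the geometric series,
$$
\mathbb E\Psi_+(p_t)\le\ell_+^t\big(\Psi_+(p)+C_+G(p)\big),\qquad
\mathbb E\Psi_-(p_t)\ge\ell_-^t\big(\Psi_-(p)-C_-G(p)\big),\tag{9}
$$
where $C_\pm$ depends only on $\lambda_\pm$.

For the upper bound, $z\log(1/z)\le Cb_0(z)^{2/3}$ gives $H_t\le C\,\mathbb E\Psi_+(p_t)$. Both $\Psi_+(p)$ and $G(p)$ are at most $CV^R$, so the claim follows from (9).

For the lower bound, $\psi_-\le Cb_0$ gives $h_t\ge\mathbb E\Psi_-(p_t)/C$. By (9) and the Markov property, it suffices to reach, with positive probability at some finite depth, a distribution $q$ with $\Psi_-(q)>C_-G(q)$. Earlier depths are then covered by the monotonicity of $h_t$.

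Fix two tokens in the support of $p$, and suppose that each successive user scores both above all other tokens in the support. For the uniform layer, suppose also that the currently less probable of the two gets the top score. Any finite run of this kind has positive probability. Along it, the mass outside the pair is squared at every step, so $G\to0$.

Both tokens' probabilities stay bounded away from zero along the run. For the coin layer, neither decreases. For the uniform layer, both remain positive, and once the outside mass is at most $1/2$, the smaller one increases while the larger one, being at least $1/4$, moves to at least $1/16$. Since $\psi_-\ge b_0$, it follows that $\Psi_-$ stays bounded away from zero. After finitely many steps, therefore, $\Psi_->C_-G$. ∎
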